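# Uniform Approximation by Nearly Exponential Networks with Fewer Neurons than Covering Balls

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ritter proved that a network with one hidden layer of $N$ nearly exponential neurons approximates every 1-Lipschitz function on $[0,1]^d$ with uniform error $\kappa\sqrt d\,N^{-1/d}$, where $\kappa=\pi^2/4=2.467\ldots$. The size of the hidden layer needed for a given precision grows with the $d$th power of $\kappa$. We show that, for the same activation functions, every $\kappa>1/(2\pi)=0.159\ldots$ is admissible once $d$ and $N^{1/d}$ are large. A corresponding estimate holds for all continuous functions on compact subsets of the cube. The number of neurons falls by a factor of about $15.5^d$. It becomes exponentially smaller than the number of function values that any method needs for the same precision. We also show that no $\kappa<0.1209$ is admissible for the whole class of activation functions, even if the weights are unbounded and depend discontinuously on the target.**

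***Index Terms*—Complexity of neural networks, constants in Jackson's theorem, exponential sums, nearly exponential activation function, ridge functions, sphere packing.**

## I. Introduction

### A. Background

How many hidden neurons are needed to approximate a continuous function of $d$ variables uniformly? Ritter [19, Theorem 3.1] gave an explicit answer for *nearly exponential* activation functions, which include the logistic function, $\tanh t$, $\min(e^t,1)$, and $e^t$. On a compact convex subset of $[0,1]^d$, a network with $N=(n+1)^d$ neurons attains the error

$$c(d)\,\omega\Big(f,\frac1{n+2}\Big),\qquad c(d)=\frac12+\frac{\pi^2}{4}\sqrt d, \tag{1}$$

where $\omega$ is the Euclidean modulus of continuity. For 1-Lipschitz functions, the estimate takes the form

$$\kappa\sqrt d\,N^{-1/d} \tag{2}$$

with $\kappa=\pi^2/4$. Precision $\varepsilon$ thus costs $(\kappa\sqrt d/\varepsilon)^d$ neurons, so $\kappa$ is the base of an exponential.

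The order $N^{-1/d}$, and its analog for smoother targets, is also known for smooth nonpolynomial activation functions; see Mhaskar [15] and Pinkus [18]. Xu and Wang [21] extended (1) to the second modulus of smoothness. Recent papers attain the optimal Sobolev orders with prescribed hidden layers [4], [8], [11]. For the logistic function, Maiorov and Meir [14] showed that at most a logarithm can be gained in the order. These results concern the dependence on $N$ for fixed $d$. Our subject is the constant $\kappa$.

There is a natural threshold for it. If $N$ balls of equal radius cover the cube, comparison of volumes shows that the radius is at least (2) with

$$\kappa_{\rm cov}=(2\pi e)^{-1/2}=0.2419\ldots.$$

The two functions $\pm\operatorname{dist}(\cdot,X)$ agree on $X$. Hence no method based on $N$ function values has a constant below $\kappa_{\rm cov}$. We know of no published estimate for these networks that passes this threshold. We prove that all nearly exponential networks pass it, with a constant tending to $1/(2\pi)$ as $d\to\infty$.

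The number $1/(2\pi)$ also occurs in sphere packing. The ratio $(2\pi)^{-1}/\kappa_{\rm cov}=\sqrt{e/(2\pi)}$ is the exponential rate of the Cohn–Elkies bound [6], which was determined in [17]. We do not use that result. Our starting point is the method of Alrabiah and Guruswami [1] for bounding binary codes. From it we take the square-root ("pretty good") measurement and the insight that mixed states do better than pure ones. We need an estimate for arbitrary signed measures in place of codes, and a family of states suited to Euclidean space.

### B. Outline

Section II bounds the integral of a Lipschitz function against a signed measure in terms of the Fourier transform of the measure. The constant originates there, in Lemma 2.2. Section III converts this bound into an approximation by ridge polynomials of small total degree, and hence by short exponential sums, without losing a logarithm of $N$. Section IV contains the main result, Theorem 4.1, the resulting number of neurons, Corollary 4.2, and a lower bound, Theorem 4.3.

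### C. Notation

We write $|x|$ for the Euclidean norm, $|U|$ for the volume of a set, and $B_s$ for the closed ball of radius $s$ about the origin. The normalized measure on the unit sphere is $d\theta$. The area of the unit sphere is $\Omega_d$, and $dS$ denotes surface measure. The letter $\nu$ denotes a finite, real, signed measure with total variation $\|\nu\|$ and Fourier transform $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu(x)$. The *spectrum* of a function is the support of its Fourier transform, and $\operatorname{sinc}y=(\sin y)/y$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$. Uniform distance is denoted by $d_\infty$.

A number $0<\eta\le1/16$ is fixed throughout. The letter $C$ stands for constants depending only on $\eta$, and "$d$ large" means $d\ge d_0(\eta)$. The symbol $o(1)$ refers to $d\to\infty$ and is uniform in everything except $\eta$.

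## II. A Fourier Inequality for Lipschitz Functions

### A. Explanation

By duality, uniform approximation of $f$ amounts to estimating $\int f\,d\nu$. If $\hat\nu$ is small, we shall match positive and negative mass of $\nu$ over a short distance. The matching is built from the following data.

An *operator weight* is a continuous map $A$ from $\mathbb R^d$ to the positive semidefinite Hilbert–Schmidt operators on a separable complex Hilbert space $E$, such that $\int\operatorname{tr}A(\xi)^2d\xi=1$. Put

$$c_A(t)=\int\operatorname{tr}\big(A(\xi)A(\xi+t)\big)\,d\xi .$$

Define $\Psi_x:E\to L^2(\mathbb R^d;E)$ by $(\Psi_xv)(\xi)=e^{i\xi\cdot x}A(\xi)v$. Then $\|\Psi_x\|_{\rm HS}=1$. Given $\nu$, put

$$T(t)=\Big\|\int e^{it\cdot x}\,\Psi_x\Psi_x^*\,d\nu(x)\Big\|_{\rm tr}.$$

We use Lieb's theorem [12] that $\operatorname{tr}(X^{1/2}Y^{1/2})$ is jointly concave on pairs of positive trace-class operators. This function is also continuous and homogeneous of degree one. Jensen's inequality therefore gives

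$$\operatorname{tr}\Big[\Big(\int X_\xi\,d\xi\Big)^{1/2}\Big(\int Y_\xi\,d\xi\Big)^{1/2}\Big]\ge\int\operatorname{tr}\big(X_\xi^{1/2}Y_\xi^{1/2}\big)\,d\xi. \tag{3}$$

*Lemma 2.1:* Let $\nu$ have finite support, let $\tau$ be a finite positive measure on $\mathbb R^d$, and put $D(z)=2\int(1-\cos t\cdot z)\,d\tau(t)$. Let $r>0$ satisfy $2\int(1-c_A)\,d\tau\le r^2$. Suppose that $|f(x)|\le s$ and $|f(x)-f(y)|^2\le D(x-y)$ for $x,y$ in the support of $\nu$. Then

$$\int f\,d\nu\le\frac r2\|\nu\|+s\,T(0)+\frac1{2r}\int T\,d\tau .$$

*Proof:* By homogeneity, let $\nu=\sum_{j=1}^m\mu_jJ_j\delta_{x_j}$ with $\mu_j>0$, $\sum\mu_j=1$, and $J_j=\pm1$. Define $V$ on $E^m$ by $V(v_1,\dots,v_m)=\sum_j\sqrt{\mu_j}\,\Psi_{x_j}v_j$. Then

$$V^*V=\int P_\xi\otimes A(\xi)^2\,d\xi,$$

where $P_\xi$ is the orthogonal projection onto the unit vector $(\sqrt{\mu_j}e^{-i\xi\cdot x_j})_j\in\mathbb C^m$. Let $B=(V^*V)^{1/2}$ have blocks $B_{jk}$, and put $p_{jk}=\|B_{jk}\|^2_{\rm HS}$. These numbers are symmetric, and $\sum_kp_{jk}=\operatorname{tr}(B^2)_{jj}=\mu_j$.

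Identify vectors $a,b\in\mathbb C^m$ with diagonal operators on $E^m$. Then $\sum p_{jk}a_jb_k=\operatorname{tr}(aBbB)$. The polar decomposition of $V$ shows that $\|BbB\|_{\rm tr}=\|VbV^*\|_{\rm tr}$. Taking $b_k=J_ke^{it\cdot x_k}$, we obtain

$$\Big|\sum p_{jk}\,a_jJ_ke^{it\cdot x_k}\Big|\le T(t)\max_j|a_j|. \tag{4}$$

Moreover, $\sum p_{jk}J_jJ_k=\operatorname{tr}\big((JBJ)B\big)\ge0$.

For $U=\operatorname{diag}(e^{it\cdot x_j})$ we have $UB^2U^*=\int P_\xi\otimes A(\xi+t)^2d\xi$. By (3),

$$\sum p_{jk}\cos t\cdot(x_j-x_k)=\operatorname{tr}(UBU^*B)\ge c_A(t).$$

Write $D_{jk}=D(x_j-x_k)$. Integration with respect to $\tau$ gives

$$\sum p_{jk}D_{jk}\le r^2,\qquad -\sum p_{jk}J_jJ_k\Big(r+\frac{D_{jk}}r\Big)\le\frac2r\int T\,d\tau. \tag{5}$$

For the second inequality we dropped a nonpositive multiple of $\sum p_{jk}J_jJ_k$ and applied (4).

Put $f_j=f(x_j)$. By symmetry of $p$,

$$\int f\,d\nu=\frac12\sum p_{jk}(f_j-f_k)(J_j-J_k)+\sum p_{jk}f_jJ_k .$$

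The last sum is at most $sT(0)$ by (4). In the first sum use $|J_j-J_k|=1-J_jJ_k$ and $|f_j-f_k|\le\frac12(r+D_{jk}/r)$. Then (5) bounds the first term by $\frac14\big(2r+\frac2r\int T\,d\tau\big)$. □

### B. Gaussian Operator Weights

Let $A$ be an operator weight on the line. Denote the eigenvalues of $A(\xi)^2$ by $\lambda_l(\xi)$ and those of $\int A(\xi)^2d\xi$ by $\bar\lambda_l$. The cost of using $A$ will be governed by the difference of the entropies

$$H=-\int\sum_l\lambda_l(\xi)\ln\lambda_l(\xi)\,d\xi,\qquad \bar H=-\sum_l\bar\lambda_l\ln\bar\lambda_l .$$

*Lemma 2.2:* There is an operator weight on $\mathbb R$ with $c_A(t)=e^{-t^2/2}$ for which both entropies converge absolutely and $H-\bar H\le\ln2+\eta$.

*Proof:* Suppose that $c_A(t)=e^{-It^2/2}$. Passing to $I^{-1/4}A(I^{-1/2}\xi)$ normalizes $I$ to 1, adds $\frac12\ln I$ to $H$, and preserves $\bar H$. It therefore suffices to make $Ie^{2(H-\bar H)}$ arbitrarily close to 4.

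For a real symmetric $m\times m$ matrix $X$ with eigenvalues greater than 1, let $\gamma_X$ be the operator on $E=L^2(\mathbb R^m)$ with kernel

$$n_X\Big(\frac{q+q'}2\Big)\,e^{-|q-q'|^2/4},$$

where $n_X$ is the centered normal density with covariance $X/2$. After a rotation, $\gamma_X$ is a tensor product of such operators with $m=1$.

Consider $m=1$ and $X=x=v^2$, $v>1$. Mehler's formula for the Hermite functions $h_l$ says that, for $k=(v-1)/(v+1)$,

$$\sum_l k^lh_l(q)h_l(q')=\text{const}\cdot\exp\Big(-\frac{(q+q')^2}{4v}-\frac{v(q-q')^2}4\Big).$$

A dilation by $\sqrt v$ turns this kernel into a multiple of that of $\gamma_x$. Thus $\gamma_x$ has eigenvalues $(1-k)k^l$, $l\ge0$, and entropy

$$\frac{v+1}2\ln\frac{v+1}2-\frac{v-1}2\ln\frac{v-1}2=1-\ln2+\frac12\int_0^1\ln(x-u^2)\,du. \tag{6}$$

Replacing $k$ by $\sqrt k$ replaces $v$ by $v'=v+\sqrt{v^2-1}$ in Mehler's formula. Hence the kernel of $\gamma_x^{1/2}$ is a multiple of

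$$\exp\Big(-\frac{(q+q')^2}{4vv'}-\frac{v'(q-q')^2}{4v}\Big).$$

If $L_b$ denotes translation by $b$, a Gaussian integration gives

$$\operatorname{tr}\big(\gamma_x^{1/2}L_b\gamma_x^{1/2}L_b^*\big)=e^{-b^2/(2vv')}, \tag{7}$$

and

$$\frac1{vv'}=1-\sqrt{1-1/x}=\frac2\pi\int_0^1\frac{\sqrt{1-u^2}}{x-u^2}\,du. \tag{8}$$

Now take $X=\operatorname{diag}(x_1,\dots,x_m)$ and $a\in\mathbb R^m$, and put

$$A(\xi)=\pi^{-1/4}e^{-\xi^2/2}L_{\xi a}\gamma_X^{1/2}L_{\xi a}^*,$$

$$F(z)=1+\sum_j\frac{a_j^2}{x_j-z}=\frac{\det(X+aa^T-z)}{\det(X-z)} .$$

Convolution of normal densities shows that $\int A^2d\xi=\gamma_{X+aa^T}$. Also, $H$ is the entropy of $\gamma_X$ plus $\frac12\ln(\pi e)$. Both entropies converge absolutely, and (6) yields

$$2(H-\bar H)=\ln(\pi e)-\int_0^1\ln F(u^2)\,du .$$

By (7) and (8), $c_A(t)=e^{-It^2/2}$ with

$$I=\frac12+\sum_ja_j^2\Big(1-\sqrt{1-1/x_j}\Big)=\frac2\pi\int_0^1\sqrt{1-u^2}\,F(u^2)\,du .$$

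Consequently

$$Ie^{2(H-\bar H)}=2e\,\exp\Big(-\int_0^1\ln F(u^2)\,du\Big)\int_0^1\sqrt{1-u^2}\,F(u^2)\,du. \tag{9}$$

The right side is unchanged when $F$ is multiplied by a positive constant. So any positive constant term may be allowed in $F$. Consider

$$F_*(z)=(1-z)^{-1/2}=\frac1\pi\int_1^\infty\frac1{x-z}\,\frac{dx}{\sqrt{x-1}} .$$

Restrict the measure $dx/\sqrt{x-1}$ to $[1,n]$, divide this interval into pieces of length $1/n$, and move the mass of each piece to its right endpoint. Add the constant $1/n$ to the resulting function. This gives admissible functions $F_n$ converging to $F_*$ on $[0,1)$, with $\frac12\le F_n\le2F_*$ for large $n$. Since $\int_0^1\ln F_*(u^2)\,du=1-\ln2$, dominated convergence shows that (9) tends to $2e\cdot(2/e)=4$. □

### C. Measures on a Ball

We now bound $T$ by Fourier data. The spectral projections below are the typical projections familiar from quantum coding theory; cf. Winter [20].

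*Proposition 2.3:* Let $d$ be large and $s=\sqrt d/\eta$. There is a rotation-invariant positive measure $P$ on $\mathbb R^d$, of mass at most 1, such that

$$\int f\,d\nu\le(1+\eta)\frac{\sqrt d}2\|\nu\|+C\Big(d\,|B_s|\Big(\frac{e^{5\eta}}\pi\Big)^d\int|\hat\nu|^2dP\Big)^{1/2}$$

for all $\nu$ supported in $B_s$ and all 1-Lipschitz $f$ with $f(0)=0$.

*Proof:* By weak approximation, we may assume that $\nu$ has finite support. Let $A(\xi)=A_1(\xi_1)\otimes\dots\otimes A_1(\xi_d)$, where $A_1$ is the weight of Lemma 2.2, with entropies $H$ and $\bar H$. Then $c_A(t)=e^{-|t|^2/2}$.

Put $\beta=\eta/(2s^2)$, and let $\tau$ be $(1+\eta)/\beta$ times the centered normal law with covariance $\beta\,\mathrm{Id}$. The inequality $1-e^{-u}\ge u/(1+u)$ gives

$$D(z)=2(1+\eta)\beta^{-1}\big(1-e^{-\beta|z|^2/2}\big)\ge|z|^2\qquad(|z|\le2s).$$

Also $2\int(1-c_A)\,d\tau\le\int|t|^2d\tau=(1+\eta)d$. Lemma 2.1 therefore yields

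$$\int f\,d\nu\le\frac{\sqrt{(1+\eta)d}}2\|\nu\|+C\sqrt d\int T\,d\tau_1 \tag{10}$$

for a probability measure $\tau_1$ independent of $f$ and $\nu$.

Let $\rho=\int A^2d\xi$. Define three orthogonal projections.

- $\Pi_1$ projects $L^2(\mathbb R^d;E)$ onto the functions with spectrum in $B_{s+2\sqrt d}$.
- $\Pi_2$ acts on $L^2(\mathbb R^d;E)$ pointwise, by the spectral projection $\Pi_2(\xi)$ of $A(\xi)^2$ for eigenvalues at least $e^{-d(H+\eta)}$.
- $\Pi_3$ is the spectral projection of $\rho$ for eigenvalues at most $e^{-d(\bar H-\eta)}$.

The probability density $(2\pi)^{-d}\|\hat A(y)\|_{\rm HS}^2$ has characteristic function $c_A$, so it is standard normal. Hence $\|(1-\Pi_1)\Psi_x\|_{\rm HS}=o(1)$ for $x\in B_s$.

The number $\|(1-\Pi_2)\Psi_x\|^2_{\rm HS}$ is the probability that a sum of $d$ independent copies of an integrable variable with mean $H$ exceeds $d(H+\eta)$. Likewise, $\|\Psi_x(1-\Pi_3)\|^2_{\rm HS}=\operatorname{tr}\rho(1-\Pi_3)$ is the probability that a sum of $d$ independent copies of a variable with mean $\bar H$ falls below $d(\bar H-\eta)$. Both tend to zero by the law of large numbers. Therefore $\|\Psi_x-\Pi_1\Pi_2\Psi_x\Pi_3\|_{\rm HS}=o(1)$, and

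$$T(t)\le o(1)\|\nu\|+\|\Pi_1\Pi_2\|_{\rm HS}\Big\|\int e^{it\cdot x}\Psi_x\Pi_3\Psi_x^*\,d\nu\Big\|_{\rm HS}. \tag{11}$$

Both norms can be computed from kernels. The first satisfies

$$\|\Pi_1\Pi_2\|^2_{\rm HS}=\frac{|B_{s+2\sqrt d}|}{(2\pi)^d}\int\operatorname{rank}\Pi_2(\xi)\,d\xi\le|B_s|\Big(\frac{e^{H+3\eta}}{2\pi}\Big)^d .$$

The square of the second is

$$\iint|\hat\nu(t+\xi-\xi')|^2\,\|A(\xi)\Pi_3A(\xi')\|_{\rm HS}^2\,d\xi\,d\xi' .$$

The weight in this integral has total mass $\operatorname{tr}(\rho\Pi_3\rho\Pi_3)\le e^{-d(\bar H-\eta)}$. Let $P$ be the image of

$$e^{d(\bar H-\eta)}\|A(\xi)\Pi_3A(\xi')\|_{\rm HS}^2\,d\xi\,d\xi'\,d\tau_1(t)$$

under $(\xi,\xi',t)\mapsto t+\xi-\xi'$. Insert (11) in (10), apply the Cauchy–Schwarz inequality in $t$, and use $e^{H-\bar H}\le2e^\eta$. This proves the asserted inequality, since $\sqrt{1+\eta}<1+\eta$.

The inequality then holds for every rotation of $P$. By concavity of the square root, it holds for the average of these rotations. □

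## III. Uniform Approximation of Lipschitz Functions by Ridge Polynomials

In this section we work on the large cube $Q=[0,\ell]^d$, where $\ell\ge\eta^{-3}$, and aim at an error close to $\sqrt d/2$. Put

$$M=(\ell e^{16\eta}/\pi)^d,\qquad \Gamma=e^{\eta d}.$$

For large $d$ we have $\ell^2\le M\le\ell^d$.

### A. Integrals of Ridge Functions

Let $\mathcal B(R,\Lambda)$ consist of the functions

$$G(x)=\int G_\theta(\theta\cdot x)\,d\theta,$$

where $(G_\theta)$ is a measurable family of real functions in $L^2(\mathbb R)$ with spectrum in $[-R,R]$ and $\int\|G_\theta\|_2^2\,d\theta\le\Lambda^2$. Since $\|G_\theta\|_\infty\le\sqrt R\,\|G_\theta\|_2$, such a function satisfies $|G|\le\Lambda\sqrt R$.

*Lemma 3.1:* Let $d$ be large, and let $f$ be 1-Lipschitz on $\mathbb R^d$ with $f(0)=0$. There is $G\in\mathcal B(d^4,M^{1/2}\Gamma^{-2})$ such that $|f-G|\le(1+2\eta)\sqrt d/2$ on $Q$.

*Proof:* i) *Localization.* Let $Q'=[-\eta\ell,(1+\eta)\ell]^d$, with side $\ell'=(1+2\eta)\ell$. Put $U_k=Q'+B_{k\eta^2\ell'\sqrt d}$ for $k=1,2$. The indicator of $U_2$ is at most

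$$\exp\Big(2\eta d-\frac1{\eta\ell'}\sum_j\operatorname{dist}\big(x_j,[-\eta\ell,(1+\eta)\ell]\big)\Big).$$

Integration gives $|U_2|\le(\ell'e^{4\eta})^d$. Multiplying $f$ by a cutoff that is linear in the distance to $U_1$, we get a function $\tilde f$ that equals $f$ on $U_1$, vanishes outside $U_2$, and satisfies $|\nabla\tilde f|\le C$.

Let $s=\sqrt d/\eta$ and $\chi=1_{B_s}/|B_s|$. For $\nu$ on $Q'$ put $\nu_z=\chi(\cdot-z)\nu$. This measure vanishes unless $z\in U_1$, and $\int\|\nu_z\|\,dz=\|\nu\|$. We have

$$\int f\,d\nu=\int_{U_1}\int\big(f-f(z)\big)\,d\nu_z\,dz+\int\tilde f\cdot(\nu*\chi)\,dz .$$

To the first term apply Proposition 2.3 about each $z$, the Cauchy–Schwarz inequality in $z$, and the identity

$$\int|\hat\nu_z(\xi')|^2dz=(2\pi)^{-d}\int|\hat\nu(\xi)|^2|\hat\chi(\xi-\xi')|^2d\xi .$$

The second term is at most $\|\nabla\tilde f\|_2\big((2\pi)^{-d}\int|\hat\nu\hat\chi|^2|\xi|^{-2}d\xi\big)^{1/2}$. Together these estimates give

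$$\int f\,d\nu\le(1+\eta)\frac{\sqrt d}2\|\nu\|+\Big(\int|\hat\nu|^2w\,d\xi\Big)^{1/2} \tag{12}$$

with the radial function

$$w(\xi)=\frac{Cd\,|U_2|}{(2\pi)^d}\Big[|B_s|\Big(\frac{e^{5\eta}}\pi\Big)^d\int|\hat\chi(\xi-\xi')|^2dP(\xi')+\frac{|\hat\chi(\xi)|^2}{|\xi|^2}\Big].$$

ii) *Size of $w$.* If $\psi\in L^2$ is supported in $B_s$, then for every $r>0$

$$\int_{|\xi|=r}|\hat\psi|^2dS\le ds\,(2\pi)^d\|\psi\|_2^2. \tag{13}$$

Indeed, $\sum_j|\xi_j|/r\ge1$ on the sphere, and $(|\xi_j|/r)\,dS$ projects along the $j$th axis to twice Lebesgue measure on a ball. By the Cauchy–Schwarz inequality in $x_j$ and Plancherel's theorem in the other variables, the integral of $\sup_{\xi_j}|\hat\psi|^2$ over those variables is at most $2s(2\pi)^{d-1}\|\psi\|_2^2$. Summing over $j$ proves (13).

Apply (13) and Plancherel's theorem to $\chi$ and its modulations. Here $\|\chi\|_2^2=1/|B_s|\le\pi^{-d}$, because $B_s$ contains a cube of side $2/\eta$. For the second summand of $w$ on $|\xi|<1$, use instead $|\hat\chi|\le1$ and $\Omega_d\le2^d$. With $w_0(r)=\int_{|\xi|=|r|}w\,dS$, we find that both $\int w\,d\xi$ and $\sup w_0$ are at most

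$$W=Cd^3(\ell e^{11\eta}/\pi)^d\le M\Gamma^{-4}/\pi .$$

iii) *Duality.* The functions

$$g(x)=\operatorname{Re}\int a(\xi)e^{i\xi\cdot x}w(\xi)\,d\xi,\qquad\int|a|^2w\,d\xi\le1,$$

form a convex set in $C(Q')$ whose support function is the last term of (12). By the Hahn–Banach theorem, one of them satisfies $|f-g|\le(1+\eta)\sqrt d/2+1$ on $Q'$. Also $|g|\le\sqrt W$ everywhere.

iv) *Limiting the spectrum.* Let $\phi(y)=\prod_jc\operatorname{sinc}^{2d}(y_j)$, normalized as a probability density. Its spectrum lies in $[-2d,2d]^d\subset B_{d^4}$. Since $\operatorname{sinc}^{2d}y\ge2/3$ for $|y|\le d^{-1/2}$, we have $c\le\sqrt d$. The variance of each factor tends to zero, so $\int|y|\phi\,dy=o(1)\sqrt d$. The mass of $\phi$ outside $[-\eta\ell,\eta\ell]^d$ is at most $2\sqrt d\,(\eta\ell)^{1-2d}\le\ell^{-d}$.

Thus $G=g*\phi$ satisfies, on $Q$,

$$|f-G|\le(1+\eta)\frac{\sqrt d}2+1+o(1)\sqrt d+\ell^{-d}\big(\ell\sqrt d+\sqrt W\big)\le(1+2\eta)\frac{\sqrt d}2 .$$

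Polar coordinates represent $G$ by the profiles

$$G_\theta(t)=\frac12\operatorname{Re}\int_{\mathbb R}a(r\theta)\hat\phi(r\theta)w_0(r)e^{irt}dr .$$

Plancherel's theorem gives $\int\|G_\theta\|_2^2\,d\theta\le\pi W\le M\Gamma^{-4}$. □

### B. Selection of Directions

Random sampling of directions, as in Barron [2], leaves an error that is small on most of the cube. We treat the part of the error above a threshold as a new target and repeat the procedure. This kind of iteration is due to de Leeuw, Kahane, and Katznelson [7]. The next lemma is one step of it.

*Lemma 3.2:* Let $d\ge3$, $G\in\mathcal B(R,\Lambda)$, and $\delta>0$, and let $K\ge1$ be an integer. With a suitable absolute constant $C_1$, put

$$z=C_1d\Lambda\Big(\frac1{\sqrt{K\ell}}+\frac{\sqrt R}K\Big),\qquad \Lambda'^2=(d^4R)^{d-1}\delta^2\Big(\frac{3\ell z}\delta\Big)^d .$$

There are unit vectors $\theta_1,\dots,\theta_K$, real functions $u_k\in L^2(\mathbb R)$ with spectrum in $[-R,R]$ and $|u_k|\le\Lambda\sqrt R/K$, and $G'\in\mathcal B(d^4R,\Lambda')$ such that

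$$\Big|G(x)-\sum_{k=1}^Ku_k(\theta_k\cdot x)-G'(x)\Big|\le2\delta+4\Lambda\sqrt R\,(R\ell)^{-d}\qquad(x\in Q).$$

*Proof:* i) *The variance function.* Put

$$v(x)=\int\frac{G_\theta(\theta\cdot x)^2}{\|G_\theta\|_2^2}\,d\theta,$$

with $0/0=0$. We need a case of the estimates of Oberlin and Stein [16] for the Radon transform, and include the proof to control the constant.

Let $Y$ be a bounded set of positive measure. The area of $Y\cap\{\theta\cdot x=t\}$, as a function of $t$, has Fourier transform $\hat 1_Y(r\theta)$. Hence, for any $a>0$,

$$\int_Yv\,dx\le\frac1\pi\int\!\!\int_0^\infty|\hat1_Y(r\theta)|\,dr\,d\theta\le\frac{a|Y|}\pi+\frac1\pi\Big(\frac{a^{2-d}(2\pi)^d|Y|}{\Omega_d}\Big)^{1/2}.$$

On $r>a$ we used the Cauchy–Schwarz inequality and Plancherel's theorem. Since $\Omega_d\ge|B_1|\ge(2/\sqrt d)^d$, the choice $a=\pi\sqrt d\,|Y|^{-1/d}$ gives $\int_Yv\le2\sqrt d\,|Y|^{1-1/d}$. Therefore $|\{v>t\}|\le(2\sqrt d/t)^d$. For $U=[-\ell,2\ell]^d$, integration of this tail bound yields

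$$\frac1{|U|}\int_Uv^{d/2}dx\le2\Big(\frac{2\sqrt d}{3\ell}\Big)^{d/2}. \tag{14}$$

ii) *Sampling.* Let $\Lambda_0^2=\int\|G_\theta\|_2^2\,d\theta$, which we may assume positive. Draw the $\theta_k$ independently with density

$$p(\theta)=\tfrac12\big(1+\|G_\theta\|_2^2/\Lambda_0^2\big)\ge\|G_\theta\|_2/\Lambda_0,$$

and put $u_k=G_{\theta_k}/(Kp(\theta_k))$. Then $|u_k|\le\Lambda\sqrt R/K$. The error $Z(x)=G(x)-\sum u_k(\theta_k\cdot x)$ has mean zero and variance at most $2\Lambda^2v(x)/K$.

By Bernstein's inequality, a sum of independent centered variables, bounded by $b$ and with total variance $V$, has $L^d$ norm at most an absolute constant times $\sqrt{dV}+db$. Apply this at each $x$, integrate over $U$, and use (14). It follows that some choice of directions satisfies

$$\int_U|Z|^ddx\le(3\ell z)^d. \tag{15}$$

Also $|Z|\le2\Lambda\sqrt R$ everywhere.

iii) *The new target.* Put $b=d(d+1)R$ and $b'=(1+1/d)b$, and define

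$$\Phi(y)=\prod_{j=1}^d\frac{\sin b'y_j}{\pi y_j}\operatorname{sinc}(by_j)\operatorname{sinc}^d(Ry_j).$$

The Fourier transform of each factor is the convolution of $1_{[-b',b']}$ with a probability measure on $[-b-dR,b+dR]$. Thus $0\le\hat\Phi\le1$, $\hat\Phi=1$ on $B_R$, and $\hat\Phi=0$ outside $B_{d^4R}$.

By the Cauchy–Schwarz inequality, $(\pi y)^{-1}\sin(b'y)\operatorname{sinc}(by)$ has $L^1$ norm at most $\sqrt{1+1/d}$. Hence $\|\Phi\|_1\le2$, and the integral of $|\Phi|$ outside $[-\ell,\ell]^d$ is at most $2(R\ell)^{-d}$.

Since $Z$ is the Fourier transform of a finite measure on $B_R$, we have $Z=\Phi*Z$. Define

$$G'=\Phi*\big(Z\,1_{U\cap\{|Z|>\delta\}}\big).$$

The asserted bound for $Z-G'$ on $Q$ follows at once. By (15), $\|G'\|_2^2\le\delta^2(3\ell z/\delta)^d$. Polar coordinates represent $G'$ by profiles with Fourier transforms $\frac12\Omega_d(2\pi)^{1-d}|r|^{d-1}\widehat{G'}(r\theta)$. Consequently

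$$\int\|G'_\theta\|_2^2\,d\theta\le\tfrac12\Omega_d(2\pi)^{1-d}(d^4R)^{d-1}\|G'\|_2^2\le\Lambda'^2 .\qquad\square$$

*Proposition 3.3:* Let $d$ be large and let $f$ be 1-Lipschitz on $\mathbb R^d$. There are unit vectors $\theta_k$ and real univariate polynomials $p_k$, $1\le k\le K$, such that

$$K\le M/\ell,\qquad\sum_k(1+\deg p_k)\le M,$$

and $|f(x)-\sum_kp_k(\theta_k\cdot x)|\le(1+3\eta)\sqrt d/2$ on $Q$.

*Proof:* We may assume $f(0)=0$. For $j\ge1$ put

$$R_j=d^{4j},\quad\Lambda_j=M^{1/2}\Gamma^{-2j},\quad K_j=\lceil M\Gamma^{-j}/\ell\rceil,\quad\delta_j=2^{-j}.$$

Lemma 3.1 supplies $G_1\in\mathcal B(R_1,\Lambda_1)$. Given $G_j\in\mathcal B(R_j,\Lambda_j)$, apply Lemma 3.2 with $K_j$ and $\delta_j$, and call the new target $G_{j+1}$. Since $M\ge\ell^2$,

$$z\le C_1d\big(\Gamma^{-3j/2}+d^{2j}\Gamma^{-j}\big)\le d^{4j}\Gamma^{-j}.$$

As $\Gamma$ grows exponentially in $d$, we get, for large $d$ and all $j$,

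$$\Lambda'^2\le\big(3\ell\,2^jd^{8j+4}\Gamma^{-j}\big)^d\le(\ell/\pi)^d\,\Gamma^{-jd/2}\le\Lambda_{j+1}^2 .$$

Thus $G_{j+1}\in\mathcal B(R_{j+1},\Lambda_{j+1})$. Because $\Lambda_j\le\ell^{d/2}$, the error of this step is at most $3\cdot2^{-j}$.

Stop at the first index $J$ with $M\Gamma^{-J}<\ell$. The remaining target satisfies

$$|G_J|\le M^{1/2}\Gamma^{-2J}d^{2J}\le M^{1/2}\Gamma^{-J}\le\ell M^{-1/2}\le1 .$$

So the ridge functions from the steps $j<J$ approximate $G_1$ on $Q$ within 4. In these steps $K_j\le2M\Gamma^{-j}/\ell$.

A profile $u$ from step $j$ satisfies $\|u^{(n)}\|_\infty\le R_j^n\|u\|_\infty$, by Bernstein's inequality for bandlimited functions. Put $n_j=\lceil8R_j\ell\sqrt d\,\rceil$. On $|t|\le\ell\sqrt d$, the Taylor polynomial of $u$ of degree less than $n_j$ has error at most $e^{-n_j}\|u\|_\infty$. Replacing all profiles by these polynomials costs at most $\sum_j\Lambda_j\sqrt{R_j}\,e^{-n_j}\le1$.

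The total error is at most $(1+2\eta)\sqrt d/2+5$, which is within the stated bound for large $d$. Finally, for large $d$,

$$\sum_{j<J}K_j\le\frac M\ell,\qquad\sum_{j<J}K_jn_j\le18\sqrt d\,M\sum_{j\ge1}(d^4/\Gamma)^j\le M .\qquad\square$$

## IV. Networks with One Hidden Layer

### A. Nearly Exponential Networks

Following [19], call $\sigma:\mathbb R\to\mathbb R$ *nearly exponential* if $e^t$ is a uniform limit, on $t\le0$, of functions $\gamma\sigma(\zeta t+\beta)+\rho$ with real parameters. Let $\mathcal N_N^\sigma(d)$ be the set of networks

$$\sum_{u=1}^Na_u\sigma(\lambda_u\cdot x+b_u),\qquad a_u,b_u\in\mathbb R,\quad\lambda_u\in\mathbb R^d .$$

For a function on a compact set $\mathcal C$, let $\omega(f,t)$ be the supremum of $|f(x)-f(y)|$ over $x,y\in\mathcal C$ with $|x-y|\le t$. Let $\bar\omega(f,\cdot)$ be its least concave majorant on $[0,\infty)$.

*Theorem 4.1:* For every $\kappa>1/(2\pi)$ there are numbers $d_0$ and $n_0$ with the following property. Let $d\ge d_0$ and $N\ge n_0^d$, let $\sigma$ be nearly exponential, and let $\mathcal C\subseteq[0,1]^d$ be compact. Then every continuous $f:\mathcal C\to\mathbb R$ satisfies

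$$d_\infty\big(f,\mathcal N_N^\sigma(d)\big)\le\tfrac12\,\bar\omega\big(f,\,2\kappa\sqrt d\,N^{-1/d}\big).$$

In particular, if $f$ is $L$-Lipschitz, the distance is at most $\kappa\sqrt d\,LN^{-1/d}$.

*Proof:* Choose $\eta$ so that $(1+3\eta)e^{16\eta}\le2\pi\kappa$. Put $n_0=\eta^{-3}$ and $\ell=\pi e^{-16\eta}N^{1/d}$. Then $\ell\ge\eta^{-3}$ and $M=N$.

First let $f$ be $L$-Lipschitz on $\mathbb R^d$. After rescaling, Proposition 3.3 gives a sum of ridge polynomials within $\kappa\sqrt d\,LN^{-1/d}$ of $f$ on $[0,1]^d$, with $\sum(1+\deg p_k)\le N$.

As in [19, Proposition 2.2], replace $p_k(t)$ by $p_k\big((1-e^{-\alpha t})/\alpha\big)$ and let $\alpha\to0$. This approximates the sum arbitrarily well by a constant plus at most $N-1$ multiples of real exponentials $e^{\lambda\cdot x}$. Each exponential is a multiple of some $e^{\lambda\cdot x-b}$ whose exponent is nonpositive on the cube. It is therefore a uniform limit of functions consisting of one neuron plus a constant. All the constants together need one further neuron, with zero input weights. This settles the Lipschitz case.

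For general $f$ we use intermediate approximation by a Lipschitz function, following Korneichuk [10]. Put $\delta=2\kappa\sqrt d\,N^{-1/d}$, and let $2\beta+Lt$ be a supporting line of $\bar\omega(f,\cdot)$ at $\delta$. Then $\beta,L\ge0$. The function

$$f_L(x)=\beta+\min_{y\in\mathcal C}\big(f(y)+L|x-y|\big)$$

is $L$-Lipschitz on $\mathbb R^d$, and $|f-f_L|\le\beta$ on $\mathcal C$. The distance in question is thus at most $\beta+L\delta/2=\frac12\bar\omega(f,\delta)$. □

*Corollary 4.2:* Let $\kappa>1/(2\pi)$ and let $\sigma$ be nearly exponential. For all $d$ and $n$ exceeding bounds that depend only on $\kappa$, the following hold.

a) On a compact convex subset of $[0,1]^d$, estimate (1) holds for networks with $(n+1)^d$ neurons and $c(d)=\frac12+\kappa\sqrt d$.

b) An $L$-Lipschitz function on a compact subset of $[0,1]^d$ is approximated within $\varepsilon$ by a network with $N$ neurons whenever

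$$N>\max\{n_0,\ \kappa\sqrt d\,L/\varepsilon\}^d .$$

*Proof:* a) On a convex set, $\omega(f,t)\le(1+t/h)\,\omega(f,h)$ for all $t\ge0$ and $h>0$. The right side is affine in $t$, so it also bounds $\bar\omega(f,t)$. Take $h=1/(n+2)$ and apply Theorem 4.1 with some $\kappa'\in(1/(2\pi),\kappa)$. For large $n$ we have $\kappa'(n+2)/(n+1)\le\kappa$.

b) Solve the Lipschitz estimate of Theorem 4.1 for $N$. □

### B. A Lower Bound

Let $\Delta_d$ be the optimal sphere-packing density in $\mathbb R^d$. Saturated packings show that $\Delta_d\ge2^{-d}$. Like the lower bounds in [13] and [14], the next one counts the sign patterns that a family can approximate. Taking the permutations of the neurons into account prevents the loss of a logarithm.

*Theorem 4.3:* Let $\sigma=\exp$. For all $d,N\ge1$ there is a 1-Lipschitz function $f$ on $[0,1]^d$ with

$$d_\infty\big(f,\mathcal N_N^\sigma(d)\big)\ge(1-2\eta)\sqrt{\frac d{2\pi e}}\,\Big(\frac{\Delta_d}{Cd^2N}\Big)^{1/d}.$$

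*Proof:* Let $m=C_0d^2N$, where the integer $C_0$ will depend only on $\eta$. Define $\varepsilon$ by $2m|B_\varepsilon|=\Delta_d$. Since $|B_1|\le(2\pi e/d)^{d/2}$,

$$\varepsilon\ge\sqrt{\frac d{2\pi e}}\Big(\frac{\Delta_d}{2m}\Big)^{1/d}\ge\frac{\sqrt d}{17\,m^{1/d}} .$$

Averaging over the translates of a periodic packing of density greater than $\Delta_d/2$ gives $m$ points in the cube with mutual distances at least $2\varepsilon$. Round them to the grid of mesh $1/q$, where $q=\lceil17m^{1/d}/\eta\rceil$. The distances remain at least $2\varepsilon'$, where $\varepsilon'=(1-\eta)\varepsilon$. Every assignment of values $\pm\varepsilon'$ to the rounded points extends to a 1-Lipschitz function.

Suppose that all these functions can be approximated within $(1-\eta)\varepsilon'$. By a greedy choice and Hoeffding's inequality, there are at least $e^{m/8}$ sign vectors with mutual Hamming distances at least $m/4$. The value vectors of the corresponding networks have norm at most $2\varepsilon'\sqrt m$ and mutual distances at least $\eta\varepsilon'\sqrt m$.

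We place these vectors on a complex variety of small degree. Let $X$ be the closure of the set of vectors $(az^k)_{k\in\{0,\dots,q\}^d}$ with $a\in\mathbb C$ and $z\in\mathbb C^d$. It is the cone over a Segre–Veronese variety, of dimension $d+1$ and degree $d!\,q^d$. Let $Y_0$ be the closure of the image of $X^N$ under summation. The values of any of our networks on the full grid form a point of $Y_0$.

Since $q+1\ge2\lceil N^{1/d}\rceil$, tensor-product Hermite interpolation shows that values and gradients at $N$ suitable points are independent functionals on the polynomials of degree at most $q$ in each variable. Thus the parametrization of $Y_0$ has an injective differential somewhere, and $\dim Y_0=\dim X^N=(d+1)N$. A generic fiber of the summation map is therefore finite and consists of tuples with distinct entries. It has at least $N!$ points. Intersect $Y_0$ with a generic affine subspace of complementary dimension and apply Bézout's inequality to the preimage. This gives

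$$\deg Y_0\le\frac{(d!\,q^d)^N}{N!}\le\Big(e\Big(\frac{18d}\eta\Big)^d\frac mN\Big)^N .$$

Let $Y\subseteq\mathbb C^m$ be the closure of the projection of $Y_0$ to the $m$ chosen coordinates. Linear projection increases neither dimension nor degree [9].

We use Lelong's volume estimates [5, Section 15]. For an irreducible affine variety of dimension $p$, its $2p$-dimensional volume in a ball of radius $r$, divided by $\pi^pr^{2p}/p!$, is at most its degree. This ratio is at least 1 if the center lies on the variety. The open balls of radius $\eta\varepsilon'\sqrt m/2$ about our value vectors are disjoint and lie in one ball whose radius is $5/\eta$ times as large. Hence

$$e^{m/8}\le(5/\eta)^{2(d+1)N}\deg Y_0 .$$

Taking logarithms,

$$\frac m{8N}\le1+\ln\frac mN+d\ln\frac{18d}\eta+2(d+1)\ln\frac5\eta .$$

For a large enough $C_0$ this is false for every $d$. So one of the functions has distance at least $(1-\eta)^2\varepsilon\ge(1-2\eta)\varepsilon$ from the networks. □

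### C. Comments

a) Let $\kappa^*$ be the infimum of the constants for which the conclusion of Theorem 4.1 holds. Since $\exp$ is nearly exponential, Theorems 4.1 and 4.3 give

$$0.1209\ldots=\frac1{2\sqrt{2\pi e}}\le\frac{\limsup_d\Delta_d^{1/d}}{\sqrt{2\pi e}}\le\kappa^*\le\frac1{2\pi}=0.1591\ldots. \tag{16}$$

The outer bounds differ by a factor of less than $1.32$. The upper bound is smaller than Ritter's constant by the factor $\pi^3/2=15.50\ldots$.

b) By Corollary 4.2 b), the number of neurons needed for a small error $\varepsilon$ is at most $(\sqrt{e/(2\pi)}+o(1))^d\approx0.658^d$ times the number of $\varepsilon$-balls needed to cover the cube.

c) Ritter asks whether discontinuous approximation operators can improve the order $N^{-1/d}$ [19, Comment III-C a)]. Theorem 4.3 shows that, in every dimension, no such improvement holds for all nearly exponential activation functions. It does not decide the question for the logistic function.

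d) The proof of Theorem 4.1 uses only that a univariate polynomial of degree $n$ is a limit of networks with $n+1$ neurons. This also holds when $\sigma$ is $C^\infty$ and not a polynomial on some open interval [18, Corollary 3.6]. The theorem therefore covers those activation functions as well.

e) Proposition 3.3 uses at most $(\ell e^{16\eta}/\pi)^{d-1}$ directions. Hence, for $\kappa>1/(2\pi)$, $d\ge d_0$, and $K\ge n_0^{d-1}$, sums of $K$ ridge functions approximate every 1-Lipschitz function on $[0,1]^d$ within $\kappa\sqrt d\,K^{-1/(d-1)}$. This is the order found by Maiorov [13] for ridge approximation, here with an explicit constant.

## V. Discussion

Under Ritter's hypothesis on the activation function, the constant $\pi^2/4$ can be replaced by $1/(2\pi)+o(1)$, and the domain need not be convex. The estimate is uniform in $N\ge n_0^d$.

The improvement concerns high dimensions, and we have not estimated $d_0$. The input weights depend on the target and are not confined to the grid used in [19]. The proof gives no efficient algorithm, and, as in [19], the output weights may be very large.

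The exact value of $\kappa^*$ remains open. Inequality (16) recovers the packing bound of [17]. An exponential improvement of that bound has been announced [3], so the packing argument of Theorem 4.3 cannot by itself show that $1/(2\pi)$ is optimal.
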